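# Finding Every Architecture within One Sparse Random Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing proofs of the Strong Lottery Ticket Hypothesis prune a random network that has been shaped after the target. Its size depends on the target's dense dimensions, however few nonzero weights the target has. We remove both restrictions. With high probability, a single sparse network with $N$ random $\pm1$ weights and a scaled output can be pruned to $\varepsilon$-approximate every numerically stable ReLU network that has at most $cN/\log(N/\varepsilon)$ nonzero weights and is shallower by a logarithmic factor. The target's layer widths, sparsity pattern and skip connections are arbitrary. The bound is optimal up to a constant among all networks with $N$ weights, and fully connected networks need quadratically many weights for the same guarantee. The mask can be computed from the target in polynomial time. The result also holds for uniform and Gaussian weights, with no scaling at all.

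## 1 Introduction

Trained networks can often be pruned to a small fraction of their weights, and Frankle and Carbin (2019) found that trainable sparse subnetworks are already present at initialization. Ramanujan et al. (2020) found subnetworks of random networks that are accurate with no training at all. The Strong Lottery Ticket Hypothesis (Strong LTH) says that this is a general phenomenon: a random *host* network can be pruned to approximate any sufficiently smaller *target*.

Malach et al. (2020) proved it for fully connected (FC) targets of width $d$ and depth $l$, with polynomial overhead. Orseau et al. (2020) and Pensia et al. (2020) made the dependence on the error logarithmic. The latter use $O(ld^2\log(dl/\varepsilon))$ real weights. Burkholz (2022a) reduced the host's depth to $l+1$, and Kumar and Natale (2025, 2026) treated quantized weights. For binary hosts, Diffenderfer and Kailkhura (2021) obtained polynomial overhead, which Sreenivasan et al. (2021) reduced to polylogarithmic. Separate theorems cover convolutional, residual and equivariant targets, each inside a host of the same kind (da Cunha et al., 2022; Burkholz, 2022b; Ferbach et al., 2023).

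These results are often summarized by saying that a random network with $N$ parameters contains any target with about $N/\log(1/\varepsilon)$ parameters (Natale et al., 2024; Kumar and Natale, 2025). What has been proved is narrower. The host must follow the target's layout, and the target's zeros are counted as parameters. A target with $O(d)$ nonzero weights per layer still needs a host with $d^2$ weights per layer, although sparse networks are what the subject is about.

Making the host sparse has not helped so far. Gadhikar et al. (2023) show that hosts of density $p$ work if they are about $1/p$ times wider, which increases the number of weights. They prove this factor necessary for hosts with one hidden layer and regard it as a barrier at extreme sparsity. This leaves a basic question:

> *How many weights does one random network need in order to contain every network with $s$ nonzero weights?*

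**Our Contributions:** The answer is $\Theta(s\log(s/\varepsilon))$, except possibly for targets so deep that they average fewer than logarithmically many weights per layer. For those, our upper bound has one more logarithmic factor.

**Theorem 1 (informal).** *Consider a randomly wired $\pm1$ network of constant average degree, with $N$ weights, depth $L$ and at least logarithmic width. With high probability it can be pruned to approximate, up to one output scale, **every** ReLU network that tolerates $b$-bit arithmetic, has at most $cN/(b+\log N)$ weights, and has depth at most $cL/(b+\log N)$.*

For the norm-bounded targets of earlier work, $b=O(\log(s/\varepsilon))$. So the overhead that Pensia et al. pay for one known architecture with real weights suffices for all architectures at once with binary weights. Our host has random skip connections, and its weights come in blocks of constant size. For layered targets the skip connections can be dropped, and for one more logarithm so can the blocks. What remains is a plain Erdős–Rényi multilayer perceptron of constant average degree. Table 1 compares the bounds.

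| Reference | Targets | Host weights | Host depth | Values |
|---|---|---|---|---|
| Pensia et al. (2020) | layered, width $d$ | $O(ld^2\Lambda)$ | $2l$ | real |
| Sreenivasan et al. (2021) | layered, width $d$ | $O(ld^2\Lambda^5)$ | $O(l\Lambda)$ | $\pm1$ |
| Gadhikar et al. (2023) | layered, width $d$ | $\widetilde O(ld^2/p)$ | $l+1$ | real |
| Kumar and Natale (2026) | layered, width $d$ | $O(ld^2\Lambda)$ | $2l$ | quantized |
| **Theorems 1 and 3** | any graph, size $s$ | $O(s\Lambda)$ | $O(l\Lambda)$ | $\pm1$ or real |
| **Proposition 1** | any graph, size $s$ | $\Omega(s\Lambda)$ | any | any |

*Table 1: Host size for targets of depth $l$, at constant failure probability. Here $\Lambda$ is the logarithm of the target's size divided by $\varepsilon$. All entries of dense layers are counted. Our upper bound is shown for $l\le s/\log(s\Lambda)$.*

**Proposition 1 (informal).** *Every host that contains all targets of size $s$ has $\Omega(s\log(s/\varepsilon))$ weights. Every FC host that does so has $\Omega(s^2)$ weights.*

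The closest precedent outside pruning is Valiant's (1976) universal circuit, a deterministic graph of size $O(s\log s)$ in which every Boolean circuit of size $s$ can be routed. Pruning raises two further difficulties. First, the wiring and the signs are random, so a constant fraction of the host is unusable. Second, a real weight costs $b$ binary operations, and routing these separately would cost $b\log s$ per weight. We get $b+\log s$ by doing each multiplication inside the path that carries the signal.

Several tools are adapted from earlier work. The multiplication uses bit extraction (Bartlett et al., 1998) and the median-of-three device of Lu et al. (2021). The routing uses Brent's (1974) scheduling, the capacity profile of fat-trees (Leiserson, 1985), the removal of faulty switches from randomly wired networks (Leighton and Maggs, 1992; Arora et al., 1996), and a halving argument for connecting pairs in random graphs (Montgomery, 2014).

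## 2 Preliminaries and Problem Setup

Logarithms are to base 2, $\sigma(z)=\max\{z,0\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. The depth of a directed acyclic graph (DAG) is the number of edges on its longest path. The degree of a vertex counts both incoming and outgoing edges.

**Targets.** A network $f:\mathbb R^{d_{\rm in}}\to\mathbb R^{d_{\rm out}}$ is a DAG with real edge weights. A hidden neuron applies $\sigma$ to the weighted sum of its predecessors. An output neuron is a sink and returns the weighted sum itself. The network has *size* at most $s$ if it has at most $s$ neurons and at most $s$ edges. A shared weight counts once for each use.

Inputs come from a set $\mathcal X\subseteq\{x:1\le\|x\|_1\le d_{\rm in}\}$. One example is the unit sphere, where guarantees extend to the unit ball by positive homogeneity. Another is $\{1\}\times[-1,1]^{d_{\rm in}-1}$, which covers networks with biases.

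**Definition 1.** Let $b\ge1$ be an integer. The network $f$ is *$(b,\varepsilon)$-stable* on $\mathcal X$ if its weights have magnitude at most $2^b$ and the following holds for all $x\in\mathcal X$. When arbitrary errors of magnitude at most $2^{-b}$ are added to the weighted sums of the non-input neurons, every neuron value has magnitude at most $2^b$, and the output is within distance $\varepsilon$ of $f(x)$.

The usual targets $W_l\sigma(\cdots\sigma(W_1x))$ with $\|W_i\|\le1$ are stable on the sphere with $b=\lceil\log(2s/\varepsilon)\rceil$ for $\varepsilon\le1$. Indeed, each layer is 1-Lipschitz, so the errors accumulate to at most $s2^{-b}$. More generally, every network of depth $l$ with weights bounded by $W\ge1$ is stable with $b=O(l\log(sW)+\log(1/\varepsilon))$.

**Host.** Let $m$ and $T$ be powers of two, let $h$ be a positive integer, and let $q$ and $\Delta$ be constants. The host $g$ has $L=Th$ hidden layers, indexed lexicographically by $(t,j)$ with $0\le t<T$ and $0\le j<h$. We call $t$ the *stage*. Each layer has $3m$ *modules* of $q$ ReLU neurons. The following connections are made independently.

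- **(H1)** Each module is wired to each module of the next layer with probability $\Delta/m$.
- **(H2)** If $|j'-j|\le1$ and $t<t'\le t+12\cdot2^j$, each module of layer $(t,j)$ is wired to each module of layer $(t',j')$ with probability $\Delta/(2^jm)$.
- **(H3)** Each input is wired to each module of each layer $(t,0)$, and each such module to each output, with probability $\min\{1,h/(mT)\}$.

Thus the skip connections (H2) have ranges that cycle through the powers of two. A connection is a $q\times q$ block of weights, or a column or row of $q$ weights in (H3). The weights are independent and, until Section 3.3, uniform on $\{\pm1\}$. Outputs are linear. Pruning sets some weights to zero and gives a network $\tilde g$. As in Sreenivasan et al. (2021), the output is multiplied by a scale $\varepsilon'$, since a $\pm1$ network has only integer slopes.

## 3 Strong Lottery Tickets by Routing

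### 3.1 Main Result

**Theorem 1.** *There are absolute constants $q,\Delta,C,c>0$ with the following property. Let $\delta\in(0,1/2]$, and suppose that $\min\{m,h\}\ge C\log(mL/\delta)$ and $d_{\rm in},d_{\rm out}\le cmT$. With probability at least $1-\delta$, the host has at most $CmL$ weights and the following holds.*

*For every network $f$ of size at most $s$ and depth at most $l$ that is $(b,\varepsilon)$-stable on a set $\mathcal X$, where $l\geq 1$ and*
$$s(b+h)\le c\,mL,\qquad l(b+h)\le c\,L,\tag{1}$$
*there is a pruning $\tilde g$ with*
$$\sup_{x\in\mathcal X}\|f(x)-\varepsilon'\tilde g(x)\|\le\varepsilon,\qquad \varepsilon'=2^{-b-\lceil\log(4s^2)\rceil}.$$
*The mask can be computed from $f$ and $g$ in deterministic polynomial time.*

One draw of the host serves all $f,s,l,b,\varepsilon$ and $\mathcal X$. Taking $T=\Theta(l)$, $h=\Theta(\Lambda)$ and $m=\Theta(s/l+\log(s\Lambda/\delta))$ gives the following form.

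**Corollary 1.** *Let $l\le s$, let $\varepsilon,\delta\le1/2$, and put $\Lambda=\log(s/(\varepsilon\delta))$. With probability at least $1-\delta$, a binary host of depth $O(l\Lambda)$ with*
$$O\big((s+l\log(s\Lambda/\delta))\,\Lambda\big)$$
*weights contains, up to the output scale, an $\varepsilon$-approximation of every $(O(\Lambda),\varepsilon)$-stable network of size at most $s$ and depth at most $l$ on its inputs and outputs.*

**Remark 1.** For norm-bounded targets, $\varepsilon'$ is polynomial in $\varepsilon/s$. The construction of Sreenivasan et al. uses $\varepsilon'=(\varepsilon/d^2l)^l$.

### 3.2 Proof of Theorem 1

Section 3.2.1 rewrites the target as a graph whose vertices only add and whose edges run short programs of constant width. Section 3.2.2 shows that the host contains every such graph, with edges stretched into long paths. Section 3.2.3 runs the programs along these paths.

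#### 3.2.1 Constant width is sufficient for multiplication

Fix a sufficiently large absolute constant $k$. A *program of length $n$* is a map $z\mapsto\sigma(A_n\cdots\sigma(A_1z))$ on $k$ nonnegative registers, with $A_i\in\{-1,0,1\}^{k\times k}$. Using $O(1)$ steps and spare registers, a program can copy, erase, add and double. It can also compute $\sigma(a-a')$, and hence $\min$, $\max$ and $|a-a'|$.

Sreenivasan et al. clear denominators, so their signals grow at every layer. A skip connection would have to match all the growth that it bypasses, which can cost quadratically many weights (Proposition 1(iii)). We keep all signals at one scale by also dividing.

**Lemma 1.** *Let $n\ge3$ and $w\in[0,2^n]$. There is a program of length $O(n)$ that, given $u>0$ and $0\le a\le2^nu$, computes a nonnegative number within $2u$ of $wa$.*

*Proof.* Every constant below is produced from $u$ by doubling. Programs are positively homogeneous, so we may assume $u=1$. Put $Q=2^n$ and $M=2^{3n+1}$. Horner's rule computes $z=\lfloor Qw\rfloor a\le M/2$ in $O(n)$ steps, and $|z/Q-wa|\le1$. It remains to approximate $z/Q$ within 1.

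Given $y\in[0,M)$, set $t_0=y$ and $\beta_0=v_0=0$. For $0\le i\le2n$ compute
$$\begin{aligned}
\chi_i&=\min\{1,\sigma(t_i-M/2)\},& \beta_{i+1}&=|\beta_i-\chi_i|,\\
v_{i+1}&=2v_i+\beta_{i+1},& t_{i+1}&=2\min\{t_i,M-t_i\}.
\end{aligned}$$
Call $y$ *safe* if it is at distance at least 1 from every multiple of $Q$. Let $\xi_i$ be the fractional part of $2^iy/M$. We claim that for safe $y$, the number $\beta_i$ is the $i$th binary digit of $y/M$, and that $t_i/M$ equals $\xi_i$ if $\beta_i=0$ and $1-\xi_i$ if $\beta_i=1$.

This holds for $i=0$. Assume it for $i$. Then $|t_i-M/2|=M|\xi_i-1/2|$ is $2^i$ times the distance from $y$ to a multiple of $M/2^{i+1}$. That is a multiple of $Q$, so $|t_i-M/2|\ge1$. Hence $\chi_i\in\{0,1\}$, and $\chi_i=1$ exactly when digit $i+1$ differs from $\beta_i$. So $\beta_{i+1}$ is correct. Finally, $t_{i+1}/M=2\min\{\xi_i,1-\xi_i\}$, which is $\xi_{i+1}$ if $\beta_{i+1}=0$ and $1-\xi_{i+1}$ otherwise.

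Thus $v_{2n+1}=\lfloor y/Q\rfloor$ for safe $y$. Since $Q\ge8$, at least two of $z$, $z+2$, $z+4$ are safe. Run the procedure on all three. At least two results are within 1 of $z/Q$, and therefore so is their median. ∎

A *circuit* is a DAG with a program on each edge, a source *terminal* for each input, and a sink terminal for each output. The terminal of input $i$ holds $(\sigma(x_i),\sigma(-x_i),0,\dots,0)$. Each edge applies its program to the vector held at its tail. Every other vertex holds the sum of the vectors that its incoming edges deliver. An output is register 1 minus register 2 at its terminal.

**Lemma 2.** *Let $f$ be $(b,\varepsilon)$-stable, of size at most $s$ and depth at most $l$, and let $\nu\ge1$ be an integer. There is a circuit whose output, multiplied by $\varepsilon'$, is within $\varepsilon$ of $f$ on $\mathcal X$. It has at most $17s$ edges, depth $O(l+s/\nu)$, and programs of length $O(b+\log s)$. Its degrees are at most $\nu+2$, and its terminals have degree at most 2.*

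*Proof.* Start with the graph of $f$ and attach a terminal to each input and output neuron. Add a vertex $\star$ with an edge from every input terminal and an edge to every neuron. There are now at most $5s$ edges.

Replace each non-terminal vertex $v$ by a directed path. Its first $\max\{1,\lceil\mathrm{indeg}(v)/\nu\rceil\}$ vertices receive the incoming edges of $v$. Its remaining $\max\{1,\lceil\mathrm{outdeg}(v)/\nu\rceil\}$ vertices send the outgoing edges. Each vertex takes at most $\nu$ of these edges. The edge between the two parts is the *middle edge* of $v$. The path has at most $2+\deg(v)/\nu$ vertices, and the degrees sum to at most $10s$. This gives the bounds on edges, depth and degree.

Put $\Gamma=1/\varepsilon'$ and $n=b+\log\Gamma$. Vertices use only three registers $(z_1,z_2,z_3)$. The programs are as follows.

- An edge from a terminal to $\star$ delivers $(0,0,z_1+z_2)$.
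- An edge from a terminal to its input neuron delivers $(\Gamma z_1,\Gamma z_2,0)$.
- The middle edge of a hidden neuron delivers $(\sigma(z_1-z_2),0,z_3)$.
- An edge of $f$ with weight $w$ applies Lemma 1 to $z_1$ and to $z_2$, with multiplier $|w|$ and $u=z_3$. It delivers the results in registers 1 and 2, swapped if $w<0$, and zero in register 3.
- All other edges apply the identity.

Every neuron receives $u=\|x\|_1\in[1,s]$ from $\star$. Let $\hat y_v$ be the value of $(z_1-z_2)/\Gamma$ after the middle edge of $v$. We show in topological order that the $\hat y_v$ form a run of $f$ with errors at most $2^{-b}$. At the inputs they are exact.

Suppose the claim holds before neuron $v$. By stability, each predecessor $v'$ has $|\hat y_{v'}|\le2^b$. At most one of its first two registers is nonzero, so both are at most $\Gamma2^b\le2^nu$, and Lemma 1 applies. Each incoming edge therefore contributes $\Gamma w\hat y_{v'}$ to $z_1-z_2$, up to an error of $4u$. The error at $v$ is at most $4su/\Gamma\le2^{-b}$. This completes the induction, and stability bounds the output error. ∎

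#### 3.2.2 Random wiring is sufficient for routing

Suppose that each connection of the host is independently *good* with probability at least a constant $p_0>0$. Let $H$ be the graph of modules and good connections. A *port* of an input or output is a module joined to it by a good connection. Put $\lambda=\log m$.

A *model* in $H$ of a DAG $G$ with terminals consists of the following pieces.

- Each vertex has a *root* module. The root of a terminal is a port of the corresponding input or output.
- Each vertex has an *out-tree* directed away from its root, with one leaf per outgoing edge. It also has an *in-tree* directed towards its root, with one leaf per incoming edge. All leaves are at distance $\lambda$ from the root. A tree is omitted if there are no such edges.
- Each edge $e=(v,v')$ has a directed path $P_e$ from its leaf in the out-tree of $v$ to its leaf in the in-tree of $v'$.

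The pieces are disjoint except for the shared roots and leaves just described.

**Theorem 2.** *Let $c_1=2^{-18}$. There are $\Delta$ and $C$, depending only on $p_0$, with the following property. Suppose that $\min\{m,h\}\ge C\log(mL/\delta)$, $T\ge16$ and $d_{\rm in},d_{\rm out}\le c_1mT$. With probability at least $1-\delta/2$, the following holds for every integer $\kappa\ge1$.*

*Let $G$ be a DAG without isolated vertices, with at most $c_1mT/\kappa$ edges, depth at most $c_1T/\kappa$, degrees at most $c_1m$, and terminal degrees at most 2. Then $G$ has a model in which every $P_e$ has at least $\kappa h$ edges. The model can be found in polynomial time.*

Set
$$\gamma=2^{-15},\qquad\alpha=2^{-11},\qquad r=4\gamma m=\alpha m/4.$$
Split each layer into three *zones* $R(t,j)$, $F(t,j)$ and $E(t,j)$ of $m$ modules each. A dyadic interval of length $2^j$ is a set $\{a2^j,\dots,(a+1)2^j-1\}$ with $a$ an integer. For such an interval $I$ of stages, put $E(I)=\bigcup_{t\in I}E(t,j)$. The sets $R(t,j)$, $F(t,j)$ and $E(I)$ are the *clusters*. They are pairwise disjoint.

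There is a *link* $A\to B$ between two clusters in two cases:

1. $A$ lies in one layer and $B$ lies in the next.
2. $A=E(I)$ and $B=E(I')$, where $I'$ lies entirely after $I$, $|I'|/|I|\in\{1/2,1,2\}$, and $\max I'-\min I\le12|I|$.

In both cases each pair in $A\times B$ is wired with probability $\Delta/|A|$, and the two sizes differ by a factor of at most 2. The links form a DAG. Each cluster has at most $3+24+12+6=45$ outgoing links and at most $3+36$ incoming links. Lemmas 4 and 5 use only the weaker bound 128.

**Lemma 3.** *With probability at least $1-\delta/4$, for every link $A\to B$ and all $S\subseteq A$ and $S'\subseteq B$ with $|S|\ge\gamma|A|$ and $|S'|\ge\gamma|B|$, the graph $H$ has an edge from $S$ to $S'$.*

*Proof.* Take $\Delta\ge4/(p_0\gamma^2)$. A given link fails with probability at most $2^{3|B|}\exp(-p_0\Delta\gamma^2|B|)\le e^{-m}$. There are $O(L)$ links. ∎

Assume this event from now on. Some modules have few neighbours or none, and we first discard them. Write $\mathcal N(S)$ for the set of out-neighbours of $S$ in $H$.

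**Lemma 4.** *Each cluster $A$ has a forward core $A^+\subseteq A$, with $|A^+|\ge3|A|/4$, such that*
$$|\mathcal N(S)\cap B^+|\ge256|S|$$
*for every link $A\to B$ and every $S\subseteq A^+$ with $|S|\le\alpha|A|$. There are backward cores $A^-$ with the same property for the reversed graph.*

*Proof.* Treat the clusters in reverse topological order. For a link $A\to B$, let
$$\phi(S)=256|S|-|\mathcal N(S)\cap B^+|.$$
Choose $Z$ to maximize $\phi$ among subsets of $A$ of size at most $2\alpha|A|$. Then $\phi(Z)\ge0$. If $|Z|\ge\gamma|A|$, Lemma 3 gives
$$|\mathcal N(Z)\cap B^+|\ge(3/4-\gamma)|B|>|A|/4\ge256|Z|,$$
a contradiction. So $|Z|<\gamma|A|$.

If $S$ is disjoint from $Z$ and $|S|\le\alpha|A|$, then $\phi(Z)\ge\phi(Z\cup S)\ge\phi(Z)+\phi(S)$, so $\phi(S)\le0$. Define $A^+$ by removing from $A$ the sets $Z$ of its at most 128 outgoing links. The backward case is symmetric. ∎

**Lemma 5.** *Fix a cluster $B$. Suppose that along each link $A\to B$, at most $\alpha|A|$ modules of $A^+$ each request one or two out-neighbours. Then all requests can be met by distinct modules of $B^+$. The same holds backwards.*

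*Proof.* Among any $\rho$ requests, at least $\rho/128$ use one link. These come from at least $\rho/256$ modules, which have at least $\rho$ out-neighbours in $B^+$. Apply Hall's theorem. ∎

Lemma 5 moves signals into a chosen cluster but does not control where they land. The next lemma does.

**Lemma 6.** *Number some consecutive layers $0,\dots,n$, where $n\ge4\lambda$, and write $R_i$ and $F_i$ for their zones. Any collection of at most $r$ disjoint pairs in $R_0^+\times R_n^-$ can be joined by disjoint directed paths whose interiors lie in the zones $R_i$ and $F_i$ with $0<i<n$.*

*Proof.* We work in rounds $i=0,\dots,\log r$ and maintain the following invariant. At the start of round $i$, at most $r/2^i$ pairs are unfinished. Each of them has a tree from its start to $2^i$ leaves in $R_i^+$, and a tree from $2^i$ leaves in $R_{n-i}^-$ to its end. These trees lie in the $R$ zones and are disjoint from each other and from the finished paths.

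Call a module of an $F$ zone *free* if no finished path uses it. Each path will have one module per layer, so each $F$ zone has at least $m-r$ free modules. By Lemma 3, any $\gamma m$ modules of $R_j$ or $F_j$ have at least $m-r-\gamma m>m/2$ free out-neighbours in $F_{j+1}$.

Call a module of $R_i$ *live* if it reaches more than $m/2$ free modules of $F_{2\lambda}$ through free modules. We claim that every set of $\gamma m$ modules of $R_i$ contains a live one. The set reaches more than $m/2$ free modules of $F_{i+1}$. One of its halves reaches more than $m/4\ge\gamma m$ of them, and hence more than $m/2$ free modules of $F_{i+2}$. After $\log(\gamma m)$ halvings, a single module reaches more than $m/2$ free modules of a layer before $2\lambda$. This persists up to layer $2\lambda$, which proves the claim. The same argument applies backwards from $R_{n-i}$.

Suppose that more than $r/2^{i+1}$ pairs are unfinished. Within each, match the forward leaves to the backward leaves. This gives more than $r/2=2\gamma m$ couples, so in some couple both leaves are live. The sets they reach in $F_{2\lambda}$ intersect, which finishes that pair.

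Repeat, with the updated free set, until at most $r/2^{i+1}$ pairs remain. Then use Lemma 5 to give each of their leaves two children. Finished paths use no module of $R_{i+1}$ or $R_{n-i-1}$, so the invariant is restored. After round $\log r$, no pair remains. ∎

**Lemma 7.** *Except with probability $\delta/4$, all inputs and outputs have distinct ports in the sets $R(t,0)^+\cap R(t,0)^-$ with $t$ even, with at most $r/2$ ports per stage. Inputs use stages $t<T/4$, and outputs use stages $t\ge3T/4$.*

*Proof.* The cores do not depend on the connections (H3). Choose the ports one at a time. There are $T/8$ eligible stages, of which at most $c_1mT/(r/2)=T/16$ are full. Each of the others offers at least $m/2-r/2\ge m/4$ unused modules. So there are at least $mT/64$ candidates. The probability that none is a port is at most $\exp(-p_0\min\{mT,h\}/64)$. Take a union bound. ∎

*Proof of Theorem 2.* Subdivide every edge into $\kappa$ edges. A model of the resulting graph gives a model of $G$ by concatenating paths. So assume $\kappa=1$.

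**Scheduling.** Group the non-terminal vertices into levels by the length of the longest path ending at them. Pack each level greedily into batches of total degree at most $r$. All but one batch per level has total degree above $r/2$. The number of batches is therefore at most
$$c_1T+1+4c_1mT/r\le T/4.$$
Assign them, in order of level, to the even stages in $[T/4,3T/4)$. Give their vertices distinct roots in $R(t,0)^+\cap R(t,0)^-$. Place the terminals by Lemma 7. Every vertex $v$ now has an even stage $t(v)$ that increases along edges, and the vertices of each stage have total degree at most $r$.

**Trees.** Use Lemma 5 to grow the out-trees of each even stage $t$ through the sets $R(t,j)^+$. The tree of $v$ has $\min\{2^j,\mathrm{outdeg}(v)\}$ modules at depth $j\le\lambda$, and every module at depth less than $\lambda$ has one or two children. Then extend the leaves by disjoint paths to $R(t,h-1)^+$. Grow the in-trees backwards in the same way, so that their leaves lie in $R(t-1,h-\lambda)^-$. At most $r$ modules per layer are used.

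**Transport.** For an edge $(v,v')$, put $\tau=t(v)+1$ and $\tau'=t(v')-1\ge\tau$. Its path will enter $E(\{\tau\})$, travel to $E(\{\tau'\})$, and then enter $R(\tau',1)$. If $\tau=\tau'$, no travel is needed.

Otherwise, let $U_0=\{\tau\}$, and let $U_{j+1}$ be the first dyadic interval of length $2^{j+1}$ after $U_j$. Let $V_0=\{\tau'\}$, and let $V_{j+1}$ be the last dyadic interval of length $2^{j+1}$ before $V_j$. The gap at step $j$ is $0$ or $2^j$, so
$$\max U_j\le\tau+3(2^j-1),\qquad \min V_j\ge\tau'-3(2^j-1).\tag{2}$$
Let $J\ge0$ be the largest integer with $6(2^J-1)<\tau'-\tau$. Then $U_J$ lies before $V_J$, and $\tau'-\tau\le12\cdot2^J$. Hence
$$E(U_0)\to\dots\to E(U_J)\to E(V_J)\to\dots\to E(V_0)$$
is a sequence of links. This is the itinerary of the path.

By (2), a given interval $I$ of length $2^j$ equals $U_j$ for fewer than $2^{j+1}$ values of $\tau$. Likewise it equals $V_j$ for fewer than $2^{j+1}$ values of $\tau'$. So at most $2^{j+2}r=\alpha|E(I)|$ paths visit $E(I)$. Process the clusters in topological order, applying Lemma 5 to all paths that enter the current one. This realizes the itineraries by disjoint paths in the forward cores.

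**Linking.** In each odd stage $\tau'$, at most $r$ paths arrive in $R(\tau',1)^+$. Each must reach its own leaf in $R(\tau',h-\lambda)^-$. Since $h\ge5\lambda+1$, Lemma 6 joins them, using $R$ and $F$ zones that no other step uses. Each $P_e$ has at least $2(h-\lambda)\ge h$ edges.

The running time is treated in Appendix A.1. ∎

#### 3.2.3 Putting everything together

The number of connections is a sum of independent indicators with mean at most $333\Delta mL+3h(d_{\rm in}+d_{\rm out})$. By the Chernoff bound, the host has $O(mL)$ weights except with probability $\delta/2$. We may assume $T\ge16$, since otherwise no target satisfies (1).

Take $q=k^2$ and split each module into $k$ groups of $k$ neurons. A module *holds* $z\in\mathbb R_{\ge0}^k$ if every neuron of group $i$ has value $z_i$. Call a block or an output row good if each of its rows has both signs within every group. Call an input column good if it is $+1$ on group 1 and $-1$ on group 2. These events have constant probability.

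A good block can be pruned to apply any $A\in\{-1,0,1\}^{k\times k}$ to the vector held at its tail. Each neuron of group $i$ keeps one edge of sign $A_{ij}$ from group $j$, or none if $A_{ij}=0$. Similarly, an input port can be made to hold $(\sigma(x_i),\sigma(-x_i),0,\dots,0)$, and an output can read $z_1-z_2$ from its port.

Apply Lemma 2 with $\nu=\lfloor c_1m\rfloor-2$. Since $\log s\le h$, the programs have length at most $\kappa h$ for an integer $\kappa=O((b+h)/h)$. By (1),
$$\kappa s=O(cmT),\qquad\kappa(l+s/\nu)=O(cT).$$
For small enough $c$, Theorem 2 therefore gives a model of the circuit.

Prune everything outside the model. Let the tree edges apply the identity, and let $P_e$ run the program of $e$, padded with identities. Out-trees copy vectors. In-trees add them, because $\sigma$ does not change nonnegative sums. So every root holds the vector of its circuit vertex, and $\tilde g$ computes the circuit exactly. Lemma 2 gives the error bound. ∎

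### 3.3 Other weights and simpler hosts

Theorem 2 does not depend on what "good" means. This lets us change the weight distribution.

**Theorem 3.** *Let the weights be drawn from a symmetric distribution $\mu$ with $\mu((0,1))>0$, such as a centred uniform or Gaussian distribution. Then Theorem 1 holds with $\varepsilon'=1$ and with constants depending only on $\mu$.*

For binary weights, the blocks and the skip connections can also be removed.

**Theorem 4.** *Let the weights be uniform on $\{\pm1\}$.*

*(a) Theorem 1 holds with $q=1$ if $b+h$ is replaced by $(b+h)h$ in (1).*

*(b) Consider a host of $L+1$ layers wired by (H1) alone. Wire the inputs to its first layer, and its last layer to the outputs, with probability $\min\{1,h/m\}$, where $d_{\rm in},d_{\rm out}\le cm$. For this host, Theorem 1 and part (a) hold for all layered targets with at most $cm$ neurons and at most $cm$ nonzero weights per layer.*

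Together, the two parts apply to a plain Erdős–Rényi multilayer perceptron of constant average degree. With $O(ml\Lambda^2)$ weights, it contains every norm-bounded target of depth $l$ with at most $cm$ neurons and nonzero weights per layer. The extreme-sparsity barrier of Gadhikar et al. (2023) thus disappears once the host may be polylogarithmically deeper. The proofs are in Appendices A.2 and A.3.

## 4 Conclusion

The number of random weights needed for the Strong LTH is determined by the number of nonzero weights in the target and the precision they require. The host need not resemble the target, and it need not be dense. For targets that average at least logarithmically many weights per layer, the optimal size is $\Theta(s\log(s/\varepsilon))$, with either binary or continuous weights.

Our constants are large, and our algorithm starts from a target network rather than from data. We do not know whether the optimal size can be reached without blocks, or for targets whose depth is proportional to their size.

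## A Appendix

### A.1 Finding the model in polynomial time

The only step that is not evidently efficient is the choice of cores in Lemma 4. We avoid computing them. Instead we keep *provisional cores*, initially the whole clusters, which always contain the true cores.

Run the construction with the provisional cores. Ports are chosen by a maximum flow computation, which succeeds because the choice in Lemma 7 is feasible. Each use of Lemma 5 is a bipartite matching, and the rest of Lemma 6 is graph search. Only a matching can fail.

Suppose that a forward matching into the provisional core $B'\supseteq B^+$ fails. The backward case is symmetric. The counting in Lemma 5 turns a Hall violator into a link $A\to B$ and a set $S$ in the provisional core of $A$ with
$$|S|\le\alpha|A|,\qquad\phi'(S):=256|S|-|\mathcal N(S)\cap B'|>0.$$
Whether a set has a subset with $\phi'>0$ is itself a matching problem. So we can delete elements one at a time until $S$ is minimal with $\phi'(S)>0$.

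We claim that $S$ lies in the set $Z$ chosen for this link in Lemma 4. Otherwise minimality gives $\phi'(S\cap Z)\le0<\phi'(S)$, and so
$$256|S\setminus Z|>|(\mathcal N(S)\setminus\mathcal N(S\cap Z))\cap B'|\ge|(\mathcal N(S)\setminus\mathcal N(Z))\cap B^+|.$$
This says that $\phi(Z\cup S)>\phi(Z)$, which contradicts the choice of $Z$.

Thus $S$ is disjoint from $A^+$. Remove it from the provisional core and restart. There are at most two restarts per module, one for each direction. ∎

### A.2 Proof of Theorem 3

Choose an interval $K=[a,a']\subset(0,1)$ with $a'\le1.25a$ and $\mu(K)>0$. Put $\omega=\lceil2/a\rceil$. A module has two *channels*, each with one *carrier* neuron and $2\omega$ *helpers*.

A block is good if its entry from carrier 2 to carrier 1 lies in $-K$ and all its other entries lie in $K$. An input column or output row is good if its entry at carrier 1 lies in $K$ and its entry at carrier 2 lies in $-K$. The next lemma uses a greedy expansion in the spirit of Orseau et al. (2020).

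**Lemma 8.** *Along a path of $n\ge3$ good blocks, a channel can be pruned so that its last carrier equals $\theta$ times its first carrier. The factor $\theta\ge0$ can be placed within $(a')^n$ of any number in $[0,a^22^{n-2}]$.*

*Proof.* Number the modules $0,\dots,n$. Keep the edges from the carrier of module 0 to the helpers of module 1. For $1\le j\le n-2$, keep the edges from the first $\omega$ helpers of module $j$ to all helpers of module $j+1$. Keep the carrier-to-carrier edges from module 2 onwards.

For $1\le j<n$, the edge from helper $i$ of module $j$ to the carrier of module $j+1$ is optional. All these weights are positive, so keeping this edge adds a fixed amount $\theta_{j,i}>0$ to $\theta$. We have
$$\theta_{1,i}\le(a')^n,\qquad\theta_{n-1,i}\ge a^2(\omega a)^{n-2}\ge a^22^{n-2}.$$
The helpers of one module are within a factor $1.25$ of each other. Comparing the two routes from module $j$ to the carrier of module $j+2$ gives
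$$\theta_{j+1,i'}\le1.25^3\,\omega\min_i\theta_{j,i}\le\sum_{i=1}^{2\omega}\theta_{j,i}.$$
List the amounts by increasing $j$. Each is at most $(a')^n$ plus the sum of the earlier ones.

Scan the list backwards, taking an amount whenever it does not exceed the remainder to be matched. The remainder is always at most $(a')^n$ plus the sum of the unscanned amounts. So it ends in $[0,(a')^n]$. ∎

Take a model of the graph in Lemma 2, with $\kappa=\lceil C_\mu(b+h)/h\rceil$ for a large constant $C_\mu$. Discard $\star$ and its edges. In the trees, keep only the carrier-to-carrier edges within each channel.

On $P_e$, apply Lemma 8 to both channels, using all blocks but the last. If $e$ has negative target weight, let the first block feed each carrier to the other channel's helpers. The last block keeps the carrier-to-carrier edges within each channel. The exception is the middle edge of a hidden neuron, where it keeps the edges from both carriers to carrier 1.

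The trees, the last block and any port multiply each channel by a known factor of magnitude in $[a^{2\lambda+3},1]$. Lemma 8 can compensate for these factors. From root to root, each edge then delivers one of
$$(\theta_1z_1,\theta_2z_2),\qquad(\theta_2z_2,\theta_1z_1),\qquad(\sigma(\theta_1z_1-\theta_2z_2),0).$$
Put $\eta=2^{-3b}/(100s^2)$. Since $\lambda,\log s\le h$, for large $C_\mu$ we can place $\theta_1$ and $\theta_2$ within $\eta$ of $|w|$ on an edge of target weight $w$, and within $\eta$ of 1 on all other edges.

The circuit has at most $17s$ edges. So the total gain that represents a target weight differs from $|w|$ by at most
$$(|w|+\eta)(1+\eta)^{17s}-|w|\le42s2^b\eta.$$
Each input or hidden neuron has at most one nonzero channel. The induction in Lemma 2 now gives an error of at most $s\cdot2^b\cdot42s2^b\eta\le2^{-b}$ at each neuron. Stability completes the proof. ∎

### A.3 Proof of Theorem 4

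**(a)** Unroll the circuit of Lemma 2 into an ordinary network, with $k$ neurons for each vertex and each program step. Write each program neuron as $\sigma(y-y')$, where $y$ and $y'$ are new neurons that only add. Give each input two terminals of degree one, carrying $\sigma(x_i)$ and $\sigma(-x_i)$. Give each output two terminals of degree one, whose values it subtracts.

The resulting DAG has $O(s(b+h))$ edges, depth $O((l+s/\nu)(b+h))$, and degrees $O(\nu)$. Every vertex has either only positive incoming edges, or exactly two incoming edges of opposite signs. Choose $\nu$ to be a small multiple of $m$. The modified condition (1) then gives the hypotheses of Theorem 2 with $\kappa=1$.

In the proof of that theorem, make two copies of each link, one for positive edges and one for negative edges. Lemma 3 holds for every copy with $p_0=1/2$. Each cluster has at most $90\le128$ links in each direction, so Lemmas 4 and 5 and Appendix A.1 are unchanged. In Lemma 7, each input and output picks one port of each sign from its candidate set. This doubles the number of ports, which we absorb into $c$. A stage receives at most $r/2+1$ terminals, so its total degree is still at most $r$.

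Use positive links throughout, with one exception: the root of a subtracting vertex requests one in-neighbour of each sign. Positive edges copy and add nonnegative values exactly. Hence the pruned host computes the circuit.

**(b)** For a layered target, build the circuit with one receiving and one sending vertex per neuron. Put the input terminals at level 0, and the vertices of target layer $i$ at levels $2i+2$ and $2i+3$. Put the output terminals one level after the last layer. Subdivide once each edge from a terminal to its input neuron. Replace $\star$ by a path with one vertex per level, starting at level 1, whose vertex at level $2i+1$ feeds layer $i$.

Every edge now joins consecutive levels, and each level has total degree $O(cm)$. Both properties survive subdividing all edges into $\kappa$ parts. They also survive the unrolling in (a), once all programs are padded to one length. For small $c$, each level has total degree at most $r$, and the depth is at most $T/2$. Extend the output edges by identities so that the last level is exactly $T/2$.

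Assign level $i$ to stage $2i$, counting the last layer of the host as $(T,0)$. Then $\tau=\tau'$ for every edge, so the construction uses only links between consecutive layers. Each port has at least $m/4$ candidates and fails with probability at most $\exp(-p_0\min\{m,h\}/4)$. The rest of the proof is unchanged. ∎

### A.4 Lower bounds

Part (i) adds permutations to the counting argument of Pensia et al. (2020). Part (iii) is a determinant bound in the style of Morgenstern (1973). It shows that the approximation in Lemma 1 cannot be replaced by exact arithmetic.

**Proposition 1.** *Let $s\ge8$, $\varepsilon\le1/6$ and $n=\lfloor s/2\rfloor$. Consider a random host with at most $N$ weights and a fixed output scale. Its wiring, weight distribution and activations are arbitrary. Suppose that each linear map on $\mathbb R^n$ of size at most $s$ and norm at most 1 is, with probability at least $1/2$, within $\varepsilon$ of some pruning on the unit sphere.*

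*(i) Then $N=\Omega(s\log(s/\varepsilon))$.*

*(ii) If the inputs feed only a fully connected first layer, then $N\ge n^2$.*

*(iii) Separately, there is a target of size $O(s)$ with weights in $\{1/2,1\}$ such that every network with weights in $\{0,\pm1\}$ that equals it up to an output scale has at least $s^2$ nonzero weights.*

*Proof.* (i) Consider the maps $x\mapsto(w_ix_{\pi(i)})_{i\le n}$, where $\pi$ is a permutation and $w_i\in\{3\varepsilon,6\varepsilon,\dots\}\cap(0,1]$. Any two of them differ by at least $3\varepsilon$ on some basis vector. So each of the at most $2^N$ masks approximates at most one. Taking expectations gives
$$2^N\ge\tfrac12\,n!\,\lfloor1/(3\varepsilon)\rfloor^n.$$

(ii) If the first layer has fewer than $n$ neurons, its pruned matrix annihilates a unit vector $x$. The outputs at $x$ and $-x$ then agree, so the error on the identity map is at least 1.

(iii) Take $f(x)=(2^{-s}\sigma(x_0),x_1,\dots,x_s)$, and suppose that $f=\varepsilon'\tilde g$. Choose an open subset of $\{x_0>0\}$ on which the set of active neurons of $\tilde g$ is constant. There the Jacobian of $\tilde g$ is the integer matrix $\mathrm{diag}(2^{-s},1,\dots,1)/\varepsilon'$. So $|1/\varepsilon'|\ge2^s$, and the determinant has magnitude at least $2^{s^2}$.

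The Jacobian is also the matrix of weighted path sums through active neurons. By Lindström's (1973) lemma, its determinant is a sum with one term for each system of vertex-disjoint paths from the inputs to the outputs. Each term is, up to sign, the product of the weights used, so it is $\pm1$. Such a system is determined by its edge set. Hence the network has at least $s^2$ edges. ∎
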